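\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ovX}{\overline{X}}
\newcommand{\ovO}{\overline{\Omega}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Second-Order Convex Relaxations of Expected-Value Functions with Size Independent of the Number of Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

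\begin{document}
\maketitle

\begin{abstract}
This article concerns guaranteed bounds for nonconvex optimization problems whose objective is an expected value over $d$ continuous random variables. Shao and Scott obtained convex and concave relaxations of such objectives with second-order pointwise convergence by partitioning the uncertainty set. On a subinterval of the search space of width $1/k$, their relaxations have about $k^d$ terms. We prove the same convergence with a number of terms bounded independently of $d$, for independent random variables with arbitrary densities and for transformations of them. The construction is deterministic and uses entrywise bounds on the Hessian of the integrand, whose sum enters the convergence prefactor. With no additional smoothness, $2^{O(k^2)}$ terms suffice. For analytic factorable integrands, $k^{O(\Lambda)}$ terms suffice, where $\Lambda$ is computed from the factorization. Lower bounds show that both exponents are optimal, up to constant factors, among methods that use only derivative bounds and local evaluations of the integrand.
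\end{abstract}

\section{Introduction}
\label{sec:intro}
This article constructs convex and concave relaxations of $F(\x)\equiv\E[f(\x,\bom)]$ whose number of terms is bounded independently of the dimension $d$ of the random vector $\bom$. No convexity of $f$ is assumed. The relaxations are intended for solving
\begin{equation}
\label{eq:problem}
\min_{\x\in C}\ \E[f(\x,\bom)]
\end{equation}
by spatial branch-and-bound (B\&B). To discard a subinterval $X$ of the search space with certainty, B\&B needs a bound on $F$ that holds surely, which a random sample does not supply. To avoid an accumulation of nodes near a minimizer, the error of that bound should be of order $w(X)^2$, where $w(X)$ is the width of $X$ \cite{BM}.

Shao and Scott \cite{SS} met both requirements. They partition the uncertainty set into intervals, relax $f$ on each one, and apply Jensen's inequality. Their main result \cite[Theorem 5.4]{SS} is second-order pointwise convergence when the partition is refined in proportion to $w(X)$. The method was extended to optimal control in \cite{SRS}. Its drawback is its size: for $w(X)=1/k$ the partition has about $k^d$ elements. At the end of their Section 4, Shao and Scott describe this exhaustive partition as necessary if the bounds are to be deterministic.

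For convex integrands, several bounds avoid exponential cost, such as the separable bound of \cite{BW}. These do not in general reach a prescribed accuracy; see the recent survey \cite{MS}. In numerical integration, the cost is known to be exponential in $d$ for classical smoothness classes \cite{HNUW14,HNUW17}. Tractability is known when the importance of the variables decays \cite{SW,KSS}, or when an absolutely convergent Fourier-type series has controlled norm \cite{Dick,Goda}. A quasi-polynomial algorithm is known for products of nearly constant factors on sparse hypergraphs \cite{GS}. We assume none of these structures.

Here we show that the exhaustive partition can be avoided. Let $\bom\in[0,1]^d$ have independent components, let $H_{ij}$ bound $|\partial^2f/\partial\omega_i\partial\omega_j|$, and put $M=\sum_{i,j}H_{ij}$. If the relaxations of $f$ have convergence prefactor $\tau$, we obtain relaxations of $F$ with gap at most
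\[
\tau w(X)^2+\frac{M}{2k^2}\qquad\text{using at most } 2k^2\,4^{k^2}\text{ terms, for every } d.
\]
The corresponding guarantee in \cite{SS} is $\tau w(X)^2+\tau/k^2$, using $k^d$ terms. The hypotheses of \cite{SS} already imply that the bounds $H_{ij}$ exist, and $M\le8\tau$ for the standard $\alpha$BB relaxations. Smoother integrands need fewer terms. Write $A_s$ for the sum of the suprema of the mixed derivatives of $f$ in $s$ distinct components of $\bom$. The number $N$ of terms needed for a gap of $\tau w(X)^2+O(k^{-2})$ is then as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Hypothesis & $\ln N$ achieved & $\ln N$ necessary\\
\hline
$M\le1$ & $O(d\ln(1+k^2/d))=O(k^2)$ & $\Omega(d\ln(1+k^2/d))$\\
also $A_1,\dots,A_r\le1$ ($r\ge3$ fixed) & $O(k^{2/(r-1)}\ln k)$ & $\Omega(k^{2/(r-1)})$\\
also $A_s\le\Lambda^s$ for all $s$ & $O(\Lambda\ln(\Lambda k))$ & $\Omega(\Lambda\ln k)$\\
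\hline
\end{tabular}
\end{center}
The second and third rows each add their hypothesis to the first. The lower bounds hold for large $k$ and, in the last two rows, large $d$. Up to a constant factor in $f$, the last row applies to every factorable function built from analytic operations. By contrast, the relaxations of \cite{SS} need $\ln N\ge d\ln k-O(d)$ even for a separable quadratic. Their theorem formally allows any joint density, whereas we need independent variables or transformations of them. This covers the distributions for which \cite{SS} gives formulas, and we prove that no dimension-independent bound holds for general densities.

The main idea is to let many random variables share the same binary digits, and to choose which ones do so by coloring the weighted graph defined by $H$. The estimate for one shared digit is an elementary case of the comparison inequalities for comonotone and associated variables \cite{Tchen,Newman}. The closest result we know of is the pseudorandom generator of Chattopadhyay, Hatami, Lovett and Tal \cite{CHLT} for restriction-closed classes of Boolean functions with bounded second Fourier level. It needs no entrywise bounds and, in our notation, gives $\ln N=k^{4+o(1)}\operatorname{polylog}d$ for uniform binary inputs. For smoother integrands we borrow three tools: small-bias spaces \cite{NN,AGHP}, their use for rectangles \cite{EGLNV}, and the assignment of independent pseudorandom sources to pseudorandom blocks of variables \cite{AW,GMRTV,MZ}. The lower bounds adapt the fooling function of \cite{HNUW17}.

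Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the assumptions. The relaxations are constructed in Section \ref{sec:relax}, and their convergence and size are established in Section \ref{sec:conv}. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:rv} treats dependent and unbounded random variables, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}
An \emph{interval} in $\R^n$ is a compact box, and its \emph{width} $w(\cdot)$ is the length of its longest edge. We write $\mathbb{I}\ovX$ for the set of intervals contained in $\ovX$, and $[m]\equiv\{1,\dots,m\}$. Operation counts refer to exact real arithmetic.

\begin{definition}
A convex function $h^{cv}_X$ and a concave function $h^{cc}_X$ on an interval $X$ are \emph{relaxations} of $h$ on $X$ if $h^{cv}_X\le h\le h^{cc}_X$ there. Their \emph{gap} is $\sup_X(h^{cc}_X-h^{cv}_X)$. A family of such pairs indexed by $X$ is a \emph{scheme}. It has \emph{second-order pointwise convergence with prefactor $\tau$} if the gap is always at most $\tau w(X)^2$.
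\end{definition}

This notion is due to Bompadre and Mitsos \cite{BM}, who also show that the order cannot exceed two for a nonaffine $C^2$ function. The order obtained in \cite{SS} is therefore the best possible, and what can be improved is the cost of attaining it. For \emph{factorable} functions, which are finite compositions of linear combinations, products and univariate functions, schemes are provided by McCormick's method \cite{McC} and by $\alpha$BB \cite{aBB}.

The following standard construction is used in \S\ref{sec:smooth}.

\begin{lemma}[\cite{AGHP}]
\label{lem:bias}
Let $\nu\ge1$ and $0<\delta<1$. In time polynomial in $\nu/\delta$, one can list at most $(2\nu/\delta)^2$ vectors of $\mathbb{F}_2^\nu$ such that a uniformly chosen entry $b$ of the list satisfies
\[
\big|\Pb(b\in\mathcal A)-2^{-\nu}|\mathcal A|\big|\le\delta\quad\text{for every affine subspace }\mathcal A\subset\mathbb{F}_2^\nu .
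\]
We call such a random vector $b$ \emph{$\delta$-biased}.
\end{lemma}
\begin{proof}
Choose $t$ with $\nu/\delta\le2^t<2\nu/\delta$, identify $\mathbb{F}_{2^t}$ with $\mathbb{F}_2^t$, and list $(\langle y^i,z\rangle)_{i=0}^{\nu-1}$ for all $y,z\in\mathbb{F}_{2^t}$. For $a\ne0$, the mean of $(-1)^{\langle a,b\rangle}$ is the fraction of $y$ with $\sum_ia_iy^i=0$, which is at most $\delta$. The indicator of $\mathcal A$ is an average of $2^\nu/|\mathcal A|$ signed characters, exactly one of which is trivial.
\end{proof}

\section{Problem Statement}
\label{sec:problem}
Let $\bom=(\omega_1,\dots,\omega_d)$ have independent components with compactly supported densities. After scaling, $\bom\in\ovO\equiv[0,1]^d$. As in \cite[\S6.1]{SS}, we suppose that $\Pb(\omega_j\in W)$ and $\E[\omega_j\mid\omega_j\in W]$ can be computed for one-dimensional intervals $W$. Let $\ovX\subset\R^{n_x}$ be compact, let $f:\ovX\times\ovO\to\R$, and write $\partial_j\equiv\partial/\partial\omega_j$. The following two assumptions are in force throughout.

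\begin{assumption}
\label{as:scheme}
For all $X\in\mathbb{I}\ovX$ and $\bom\in\ovO$, relaxations $f^{cv}_X(\cdot,\bom)$ and $f^{cc}_X(\cdot,\bom)$ of $f(\cdot,\bom)$ on $X$ are available, with gap at most $\tau w(X)^2$.
\end{assumption}

\begin{assumption}
\label{as:H}
Each $f(\x,\cdot)$ is differentiable, and a symmetric matrix $H$ with nonnegative entries is available such that, for all $\x,\bom,\bom'$ and $j$,
\[
|\partial_jf(\x,\bom)-\partial_jf(\x,\bom')|\le\sum_{i=1}^dH_{ij}|\omega_i-\omega_i'|.
\]
We write $M_0\equiv\sum_jH_{jj}$, $M_1\equiv\sum_{i\ne j}H_{ij}$ and $M\equiv M_0+M_1$.
\end{assumption}

\begin{remark}
\label{rem:same}
These assumptions admit every integrand admitted in \cite{SS}, where $f$ has a second-order scheme jointly in $(\x,\bom)$. Assumption \ref{as:scheme} is the special case of intervals $X\times[\bom,\bom]$. For Assumption \ref{as:H}, let $g=f(\x,\cdot)$. Applying the joint scheme on the smallest interval containing two points $a,b\in\ovO$ gives
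\[
\big|g(a)+g(b)-2g\big(\tfrac{a+b}2\big)\big|\le2\tau\|a-b\|_2^2 .
\]
Applying it on $\ovO$ shows that $|g|$ exceeds its maximum over the vertices by at most $\tau$. Thus $4\tau\|\cdot\|_2^2\pm g$ are bounded and midpoint convex, hence convex. It follows that $\nabla g$ exists and is $8\tau$-Lipschitz, so $H_{ij}=8\tau$ is always valid.
\end{remark}

\begin{remark}
\label{rem:abb}
Usually a much smaller $H$ is at hand. Let $\ovX$ be a unit cube, and consider $\alpha$BB with the Gerschgorin rule \cite{aBB} on $\ovX\times\ovO$. It computes enclosures $[\underline h_{ij},\overline h_{ij}]$ of $\partial_i\partial_jf$, and we may take $H_{ij}=\max\{-\underline h_{ij},\overline h_{ij}\}$. The two nonnegative parameters attached to $\omega_j$ satisfy
\[
2\alpha_j^{cv}\ge\sum_{i\ne j}H_{ij}-\underline h_{jj},\qquad 2\alpha_j^{cc}\ge\sum_{i\ne j}H_{ij}+\overline h_{jj}.
\]
The gap at the midpoint is therefore at least $\frac14\sum_j(\alpha_j^{cv}+\alpha_j^{cc})\ge M/8$. Hence $M\le8\tau$, where $\tau$ is the prefactor of the joint scheme used in \cite{SS}. A direct computation of $H$ for factorable functions is given in \S\ref{sec:fact}.
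\end{remark}

Our goal is a second-order scheme for $F$ with few terms. As with finite partitions, convergence statements concern intervals with $w(X)>0$. For comparison, the convex relaxation of \cite{SS} for a partition of $\ovO$ into intervals $\Omega_1,\dots,\Omega_N$ is
\begin{equation}
\label{eq:SS}
\sum_{i=1}^N\Pb(\Omega_i)\,f^{cv}_{X\times\Omega_i}\big(\x,\E[\bom\mid\Omega_i]\big).
\end{equation}
The next example shows that no choice of partition makes it small.

\begin{exm}
\label{ex:partition}
Let $\bom$ be uniform and $f=d^{-1}\sum_j\omega_j^2$, so that $M=2$. Let $\Omega_i$ have volume $P_i$ and edge lengths $w_{ij}$. Since $f^{cv}\le f$, the function \eqref{eq:SS} lies below $F$ by at least
\[
\sum_iP_i\,\frac1{12d}\sum_jw_{ij}^2\ \ge\ \frac1{12}\sum_iP_i^{1+2/d}\ \ge\ \frac1{12}N^{-2/d},
\]
by the inequality of arithmetic and geometric means and by convexity. A gap of $k^{-2}$ thus requires $N\ge(k/\sqrt{12})^d$, whatever relaxations of $f$ are used. \qed
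\end{exm}

\section{Relaxing Expected-Value Functions}
\label{sec:relax}
We replace $\bom$ by a discrete random vector and bound the resulting error in advance.

\begin{definition}
A \emph{scenario vector} of size $N$ with error bound $\varepsilon$ is a random vector $\bxi$ that takes values $\bxi^1,\dots,\bxi^N\in\ovO$ with probabilities $p_1,\dots,p_N$ and satisfies $|F(\x)-\E[f(\x,\bxi)]|\le\varepsilon$ for all $\x\in\ovX$. For $X\in\mathbb{I}\ovX$, it defines
\begin{equation}
\label{eq:rel}
F^{cv}_{X,\bxi}(\x)\equiv\sum_{i=1}^Np_if^{cv}_X(\x,\bxi^i)-\varepsilon,\qquad
F^{cc}_{X,\bxi}(\x)\equiv\sum_{i=1}^Np_if^{cc}_X(\x,\bxi^i)+\varepsilon .
\end{equation}
\end{definition}

All values of $\bxi$ are enumerated, so \eqref{eq:rel} involves no sampling.

\begin{lemma}
\label{lem:valid}
The functions \eqref{eq:rel} are relaxations of $F$ on $X$, with gap at most $\tau w(X)^2+2\varepsilon$.
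\end{lemma}
\begin{proof}
The weights are nonnegative and sum to one. Averaging therefore preserves convexity, concavity, the inequalities $f_X^{cv}\le f\le f_X^{cc}$, and the gap bound of Assumption \ref{as:scheme}. The shifts by $\varepsilon$ account for the difference between $\E[f(\x,\bxi)]$ and $F(\x)$.
\end{proof}

We build $\bxi$ in two steps. The first expresses each component through finitely many binary digits. Fix an integer $k\ge2$, let $L$ be the least integer with $2^L\ge k^2$, and put $Z\equiv\{0,\dots,2^L-1\}$. A \emph{jump} of a function on $Z$ is a pair of consecutive integers at which its values differ.

\begin{lemma}
\label{lem:quant}
One can compute nondecreasing functions $q_j:Z\to[0,1]$, each with fewer than $2k$ jumps, with the following property. If $U$ is uniform on $Z^d$ and $q(U)\equiv(q_1(U_1),\dots,q_d(U_d))$, then
\[
|F(\x)-\E[f(\x,q(U))]|\le\frac{M_0}{4k^2},\qquad\forall\x\in\ovX.
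\]
\end{lemma}
\begin{proof}
Suppose that the pairs $(\eta_j,\zeta_j)$, $j\in[d]$, are independent, with $\eta\in\ovO$, and put $\bar\eta_j=\E[\eta_j\mid\zeta_j]$. Replace $\eta_j$ by $\bar\eta_j$ one index at a time, and expand $f$ to first order about $\bar\eta_j$. By independence the linear term has mean zero. Hence
\begin{equation}
\label{eq:cond}
\big|\E[f(\x,\eta)]-\E[f(\x,\bar\eta)]\big|\le\frac12\sum_jH_{jj}\,\E[(\eta_j-\bar\eta_j)^2].
\end{equation}

We apply this twice. First, condition $\omega_j$ on which of $k$ equal subintervals of $[0,1]$ contains it. The mean square change is at most $1/(4k^2)$. The resulting variable has the law of $Q_j(\gamma_j)$, where $\gamma_j$ is uniform on $[0,1)$ and $Q_j$ is a nondecreasing step function with at most $k-1$ discontinuities.

Second, condition $Q_j(\gamma_j)$ on $U_j=\lfloor2^L\gamma_j\rfloor$, and call the result $q_j(U_j)$. The oscillations $o_u$ of $Q_j$ on the $2^L$ cells satisfy $\sum_uo_u\le1$, so the mean square change is at most $2^{-L}\sum_uo_u^2/4\le1/(4k^2)$. Each discontinuity of $Q_j$ produces at most two jumps of $q_j$. Adding the two instances of \eqref{eq:cond} completes the proof.
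\end{proof}

The second step makes different components share digits. A \emph{coloring with $m$ colors} is a map $c:[d]\to[m]$, and its \emph{defect} is
\[
\mu(c)\equiv\sum_{i<j,\ c(i)=c(j)}H_{ij}.
\]

\begin{lemma}
\label{lem:color}
For each $m\ge1$, a coloring with $m$ colors and $\mu(c)\le M_1/(2m)$ can be found in $O(d^2)$ operations. If $m\ge d$, it can be chosen with $\mu(c)=0$.
\end{lemma}
\begin{proof}
If $m\ge d$, take $c(j)=j$. Otherwise, for $j=1,\dots,d$, give $j$ a color $a$ that minimizes $\sum_{i<j,\,c(i)=a}H_{ij}$. The minimum is at most $m^{-1}\sum_{i<j}H_{ij}$. Now sum over $j$.
\end{proof}

We use one coloring for each binary position. Let $c_l$ have $m_l$ colors for $l\in[L]$, let $z_{l,a}$ ($l\in[L]$, $a\in[m_l]$) be independent fair bits, and define
\begin{equation}
\label{eq:shared}
\widetilde U_j\equiv\sum_{l=1}^L2^{L-l}z_{l,c_l(j)},\qquad\bxi\equiv q(\widetilde U).
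\end{equation}
We call $l$ the \emph{level} of a digit, so level $1$ is the most significant. Each $\widetilde U_j$ is uniform on $Z$, but the components of $\widetilde U$ are strongly dependent. The next lemma bounds the effect of this dependence.

\begin{lemma}
\label{lem:share}
For all $\x\in\ovX$,
\[
\big|\E[f(\x,q(U))]-\E[f(\x,q(\widetilde U))]\big|\le\sum_{l=1}^L4^{-l}\mu(c_l).
\]
\end{lemma}
\begin{proof}
Let $U^{(l)}$ have independent digits at levels $1,\dots,l$ and the shared digits of \eqref{eq:shared} at the other levels. Then $U^{(L)}$ has the law of $U$, and $U^{(0)}=\widetilde U$. We compare $U^{(l)}$ with $U^{(l-1)}$.

Condition on all digits outside level $l$. The $j$th component of $q$ then equals $y_j+b_j\Delta_j$, where $b_j$ is its digit at level $l$, and $y_j$ and $\Delta_j\ge0$ are fixed. For $j=1,\dots,d$ in turn, replace the independent bit $b_j$ by $z=z_{l,c_l(j)}$. Let $J=\{i<j:c_l(i)=c_l(j)\}$ be the set of indices whose digit already equals $z$. The digits with indices outside $J\cup\{j\}$ are independent of $(z,b_j)$. Fix them too, and write $\psi(z,b_j)$ for the value of $f$. The replacement changes its mean by
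\[
\tfrac14\big(\psi(1,1)-\psi(1,0)-\psi(0,1)+\psi(0,0)\big).
\]
Write $\psi(z,1)-\psi(z,0)$ as an integral of $\partial_jf$. By Assumption \ref{as:H}, the change is at most $\frac14\sum_{i\in J}H_{ij}\Delta_i\Delta_j$ in absolute value. Summing over $j$ and removing the conditioning gives
\begin{equation}
\label{eq:level}
\big|\E[f(\x,q(U^{(l)}))]-\E[f(\x,q(U^{(l-1)}))]\big|\le\frac14\sum_{i<j,\ c_l(i)=c_l(j)}H_{ij}\,\E[\Delta_i\Delta_j].
\end{equation}

Let $\mathcal G$ be generated by the digits at levels $l+1,\dots,L$, and let $t_j<2^{L-l}$ be the integer that they form in component $j$. The digits at levels $1,\dots,l-1$ are not shared, so $\Delta_1,\dots,\Delta_d$ are independent given $\mathcal G$. Moreover, given $\mathcal G$,
\[
\Delta_j=q_j\big((2a+1)2^{L-l}+t_j\big)-q_j\big(2a\,2^{L-l}+t_j\big)
\]
with $a$ uniform on $\{0,\dots,2^{l-1}-1\}$. These are increments of a nondecreasing function over disjoint ranges. Therefore
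\begin{equation}
\label{eq:R}
\E[\Delta_j\mid\mathcal G]\le2^{1-l}R_j,\qquad R_j\equiv q_j(2^L-2^{L-l}+t_j)-q_j(t_j).
\end{equation}
Since $R_j\le1$, we get $\frac14\E[\Delta_i\Delta_j]\le4^{-l}\E[R_iR_j]\le4^{-l}$ for $i\neq j$. Insert this in \eqref{eq:level} and sum over $l$.
\end{proof}

\begin{theorem}
\label{thm:valid}
For any $k\ge2$ and any colorings $c_1,\dots,c_L$, the vector $\bxi$ in \eqref{eq:shared} is a scenario vector of size at most $2^{m_1+\dots+m_L}$ with error bound
\[
\varepsilon=\frac{M_0}{4k^2}+\sum_{l=1}^L4^{-l}\mu(c_l).
\]
Thus \eqref{eq:rel} defines relaxations of $F$ on every $X\in\mathbb{I}\ovX$.
\end{theorem}
\begin{proof}
The vector $\bxi$ is a function of $m_1+\dots+m_L$ bits. Combine Lemmas \ref{lem:quant}, \ref{lem:share} and \ref{lem:valid}.
\end{proof}

\begin{exm}
Take $k=2$, so that $L=2$, and use Lemma \ref{lem:color} with $m_1=4$ and $m_2=2$. Then $\varepsilon\le M_0/16+M_1/32+M_1/64\le M/16$, with at most $64$ scenarios. This holds for all $d$ and all marginal densities. Bisecting each edge of $\ovO$ once already produces $2^d$ intervals. \qed
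\end{exm}

Since every choice of $k$ and of the colorings is valid, a B\&B algorithm may start with few scenarios and add more as needed. With $X=[\x,\x]$, Theorem \ref{thm:valid} also gives the guaranteed upper bounds on $F(\x)$ that B\&B needs at feasible points.

\section{Convergence}
\label{sec:conv}
We now choose the numbers of colors so that $\varepsilon=O(k^{-2})$. For $w(X)>0$, put
\[
k(X)\equiv\max\{2,\lceil1/w(X)\rceil\}.
\]

\subsection{General Integrands}
By Theorem \ref{thm:valid}, the less significant digits need fewer colors. Set
\begin{equation}
\label{eq:ml}
\lambda\equiv2k\min\{k,\sqrt d\},\qquad m_l\equiv\min\{d,\lceil\lambda2^{-l}\rceil\},
\end{equation}
and let $\bxi_k$ be the vector \eqref{eq:shared} for the colorings of Lemma \ref{lem:color}.

\begin{lemma}
\label{lem:size}
The vector $\bxi_k$ has error bound $M/(4k^2)$. Its size $N$ satisfies
\begin{equation}
\label{eq:size}
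N\le2k^2\,4^{k^2}\ \text{ for all } d,\qquad N\le3d^{3/2}\big(8k/\sqrt d\big)^d\ \text{ if } d\le k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Levels with $m_l=d$ have defect zero. At the other levels, $\lambda2^{-l}\le m_l<d$. Hence
\[
\sum_l4^{-l}\mu(c_l)\le\frac{M_1}{2\lambda}\sum_{l\ge1,\ 2^{-l}<d/\lambda}2^{-l}\le\frac{M_1}{2\lambda}\min\Big\{1,\frac{2d}\lambda\Big\}\le\frac{M_1}{4k^2}.
\]
The last step uses the first term of the minimum if $\lambda=2k^2$, and the second if $\lambda=2k\sqrt d$. Theorem \ref{thm:valid} now gives the error bound.

For the size, put
\[
\sigma\equiv\sum_{l=1}^L(m_l-1)\le\sum_{l\ge1}\min\{d-1,\lambda2^{-l}\}.
\]
Then $\sigma\le\lambda\le2k^2$ and $2^L<2k^2$, so $N\le2^{\sigma+L}\le2k^24^{k^2}$.

Suppose that $d\le k^2$. Put $y=\lambda/d=2k/\sqrt d\ge2$ and $l_0=\lfloor\log_2y\rfloor$. Then
\[
\sigma\le(d-1)l_0+\lambda2^{-l_0}\le(d-1)\log_2y+2d,
\]
so $2^\sigma\le4^dy^{d-1}$. Let $l_1=\min\{L,\lceil\log_2\lambda\rceil\}$. All levels beyond $l_1$ have a single color, so the bits at levels $1,\dots,l_1$ have $2^{\sigma+l_1}$ settings. For each setting, $\widetilde U_j=2^{L-l_1}a_j+t$, where $a_j$ is fixed and $t\in\{0,\dots,2^{L-l_1}-1\}$ is common to all $j$. As $t$ increases, $q(\widetilde U)$ changes only when some $\widetilde U_j$ crosses a jump of $q_j$. Each value of $a_j$ occurs in exactly $2^\sigma$ settings, so each of the fewer than $2kd$ jumps is crossed in at most $2^\sigma$ settings. Consequently
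\[
N\le2^\sigma(2^{l_1}+2kd)\le4^dy^{d-1}(2\lambda+2kd)=(2d+d^{3/2})(4y)^d,
\]
which gives the second bound.
\end{proof}

The following is our improvement of \cite[Theorem 5.4]{SS} with no additional smoothness.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:scheme} and \ref{as:H} hold. For $X\in\mathbb{I}\ovX$ with $w(X)>0$, let $\mathcal F^{cv}_X$ and $\mathcal F^{cc}_X$ be given by \eqref{eq:rel} with $k=k(X)$, $\bxi=\bxi_k$ and $\varepsilon=M/(4k^2)$. These are relaxations of $F$ on $X$, and
\[
\sup_{\x\in X}\big(\mathcal F^{cc}_X(\x)-\mathcal F^{cv}_X(\x)\big)\le\Big(\tau+\frac M2\Big)w(X)^2 .
\]
Their number of terms satisfies \eqref{eq:size}. In particular, it is bounded by a function of $w(X)$ alone. The scenarios and weights are computed deterministically, in a number of operations polynomial in $d$ and in the bound \eqref{eq:size}.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{lem:valid} and \ref{lem:size}, and note that $1/k\le w(X)$. The construction tabulates $d$ functions on $Z$, computes $L$ colorings, enumerates $2^{\sigma+L}<2k^22^\sigma$ bit settings, and merges equal scenarios. Both $k$ and $2^\sigma$ are at most each applicable bound in \eqref{eq:size}.
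\end{proof}

\subsection{Smooth Integrands}
\label{sec:smooth}
Bounds on higher mixed derivatives reduce the size from exponential to polynomial in $k$. For $S\subset[d]$, write $\partial_S\equiv\prod_{j\in S}\partial_j$.

\begin{assumption}[order $r$]
\label{as:A}
For $1\le|S|\le r$, the derivative $\partial_Sf$ exists, is continuous in $\bom$, and satisfies $|\partial_Sf|\le a_S$ on $\ovX\times\ovO$. Numbers $A_s\ge\sum_{|S|=s}a_S$ are available for $s\le r$.
\end{assumption}

The individual $a_S$ need not be known. We begin with a version of the rectangle estimate of \cite{EGLNV}. Below, $u_T\ge t$ means that $u_i\ge t_i$ for all $i\in T$.

\begin{lemma}
\label{lem:orthant}
Let $U'$ be uniform on $Z^m$, and let the $mL$ digits of $Y\in Z^m$ form a $2^{-n}$-biased vector. If $T\subset[m]$, $|T|\le r$ and $t\in Z^T$, then
\[
|\Pb(Y_T\ge t)-\Pb(U'_T\ge t)|\le\beta\equiv2^{r+1}(3/4)^n .
\]
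\end{lemma}
\begin{proof}
To decide whether $u_T\ge t$, take the indices $i\in T$ in order. Read the digits of $u_i$, starting at level $1$, until one differs from the digit of $t_i$ or all $L$ have been read. Record $0$ for an agreement and $1$ for a disagreement. Interrupt the procedure if it has not finished after $n$ digits in total.

A final record determines the positions and values of the digits read. The records therefore partition $Z^m$ into affine subspaces. Each record has at most $r$ ones, and none is a proper prefix of another. Padding them with zeros to length $n$ shows that their number is at most
\[
\sum_{i\le r}\binom ni\le2^r\sum_i\binom ni2^{-i}=2^r(3/2)^n .
\]
The event $\{u_T\ge t\}$ lies between two unions of these subspaces that differ only by interrupted records. Each interrupted record has uniform probability $2^{-n}$, and each record changes probability by at most $2^{-n}$ under $Y$. The error is thus at most $2\cdot2^{-n}\cdot2^r(3/2)^n$.
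\end{proof}

The construction has integer parameters $k,r\ge2$, $n\ge1$ and $K=2^\kappa\ge2$. Let $m=k^2$, and let $c$ be the coloring of Lemma \ref{lem:color} with $m$ colors. Using Lemma \ref{lem:bias}, take the following mutually independent objects:
\begin{itemize}
\item a map $\chi:[m]\to[K]$, encoded by a $K^{-r}$-biased vector of $m\kappa$ bits;
\item vectors $Y^1,\dots,Y^K\in Z^m$, each encoded by a $2^{-n}$-biased vector of $mL$ bits.
\end{itemize}
Define
\begin{equation}
\label{eq:blocks}
\widehat U_i\equiv Y_i^{\chi(i)}\quad(i\in[m]),\qquad\xi_j\equiv q_j\big(\widehat U_{c(j)}\big)\quad(j\in[d]).
\end{equation}

\begin{lemma}
\label{lem:blocks}
Under Assumption \ref{as:A} of order $r$, \eqref{eq:blocks} defines a scenario vector with
\[
\varepsilon=\frac M{4k^2}+2\beta\sum_{s=1}^{r-1}K^{1-s}A_s+4K^{1-r}A_r,\qquad
N\le(2m\kappa K^r)^2\,(2^{n+1}mL)^{2K}.
\]
\end{lemma}
\begin{proof}
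The size bound follows from Lemma \ref{lem:bias}. Fix $\x$, and for $u\in Z^m$ put
\[
g(u)\equiv f\big(\x,q_1(u_{c(1)}),\dots,q_d(u_{c(d)})\big).
\]
Theorem \ref{thm:valid} with $c_1=\dots=c_L=c$ gives
\[
|F(\x)-\E[g(U')]|\le\frac{M_0}{4k^2}+\frac{M_1}{6k^2}\le\frac M{4k^2}.
\]
It remains to compare $\E[g(U')]$ with $\E[g(\widehat U)]$.

\emph{Step 1: mixed differences.} Let $\nabla_ig(u)=g(u)-g(u-\mathbf e_i)$. For $T\subset[m]$ with $1\le|T|\le r$ and $t\in(Z\setminus\{0\})^T$, let $v_T(t)$ be the maximum of $|(\prod_{i\in T}\nabla_i)g(u)|$ over all $u$ with $u_T=t$. Put $V_T=\sum_tv_T(t)$. The difference $\nabla_i$ telescopes into differences in the single variables $\omega_j$ with $c(j)=i$. Writing each resulting mixed difference as an integral of $\partial_Sf$ gives
\[
v_T(t)\le\sum_Sa_S\prod_{j\in S}\big(q_j(t_{c(j)})-q_j(t_{c(j)}-1)\big),
\]
where $S$ ranges over the sets that $c$ maps bijectively onto $T$. The sum of each product over $t$ is at most $1$, and each $S$ belongs to only one $T$. Hence
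\begin{equation}
\label{eq:V}
\sum_{|T|=s}V_T\le A_s,\qquad1\le s\le r.
\end{equation}

\emph{Step 2: one block.} Let $I\subset[m]$, and fix the coordinates outside $I$. Let $\Pi_i$ be the operator that sets $u_i=0$, and let $D_i=1-\Pi_i$. These operators commute. With a set subscript denoting a product,
\[
g=\sum_{T\subset I}D_T\Pi_{I\setminus T}\,g .
\]
The term $T=\emptyset$ is constant. For $1\le|T|<r$, telescoping shows that the term has the form $\sum_t\gamma_T(t)\mathbf 1\{u_T\ge t\}$, with constants $|\gamma_T(t)|\le v_T(t)$.

Group the remaining terms by the set $T_0$ of the $r$ smallest elements of $T$. Since $D_i+\Pi_i=1$ for $i>\max T_0$, each group sums to $D_{T_0}\Pi_Jg$ with $J=\{i\in I\setminus T_0:i<\max T_0\}$. By telescoping again, this is at most $V_{T_0}$ in absolute value everywhere. By Lemma \ref{lem:orthant}, replacing $U'_I$ by $Y^a_I$ therefore changes the mean of $g$ by at most
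\begin{equation}
\label{eq:oneblock}
\beta\sum_{T\subset I,\ 1\le|T|<r}V_T+2\sum_{T\subset I,\ |T|=r}V_T .
\end{equation}

\emph{Step 3: all blocks.} Condition on $\chi$, and make this replacement on $I=\chi^{-1}(a)$ for $a=1,\dots,K$ in turn. At each stage the coordinates in $I$ are independent of the others, so \eqref{eq:oneblock} applies. The event that $\chi$ is constant on $T$ is an affine subspace of codimension $\kappa(|T|-1)$. For $|T|\le r$, its probability is at most $K^{1-|T|}+K^{-r}\le2K^{1-|T|}$. Summing \eqref{eq:oneblock} over $a$, averaging over $\chi$, and using \eqref{eq:V} gives the stated error bound.
\end{proof}

\begin{theorem}
\label{thm:smooth}
In each of the following cases, $F$ has a scheme of relaxations of the form \eqref{eq:rel} with gap at most $(\tau+M/2+2B)\,w(X)^2$. With $k=k(X)$, its number of terms $N$ is bounded as stated, for all $d$.
\begin{enumerate}
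\item[(a)] If Assumption \ref{as:A} holds for some $r\ge3$ with $A_1,\dots,A_r\le B$, then
\[
\ln N\le C_r\,k^{2/(r-1)}\ln k,
\]
where $C_r$ depends only on $r$.
\item[(b)] If Assumption \ref{as:A} holds for all $r$ with $A_s\le B\Lambda^s$, where $\Lambda\ge1$, then
\[
N\le(64\Lambda k^2)^{64\Lambda}.
\]
\end{enumerate}
The construction is deterministic and takes time polynomial in $d$ and in the stated bound on $N$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:valid}, it suffices to make the last two error terms in Lemma \ref{lem:blocks} at most $B/(2k^2)$ each. The running time follows from Lemma \ref{lem:bias}.

(a) Let $K$ be the least power of two with $K^{r-1}\ge8k^2$, and let $n$ be least with $\beta\le1/(8k^2)$. The two terms are at most $4\beta B$ and $4K^{1-r}B$, as required. For fixed $r$, we have $K=O(k^{2/(r-1)})$ and $n=O(\ln k)$, which gives the size bound.

(b) Let $K$ be the power of two with $2\Lambda\le K<4\Lambda$. Let $r$ be least with $2^r\ge8Kk^2$, and let $n=5r$. Since $(3/4)^5<1/4$, we have $\beta\le2^{1-r}$. Also $K^{1-s}A_s\le KB2^{-s}$. Each of the two terms is therefore at most $4KB2^{-r}\le B/(2k^2)$. Finally, $2m\kappa\le2^r$, $L\le2^r$ and $1+\kappa\le K$, so
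\[
N\le2^{2(1+\kappa)r}\,2^{14Kr}\le2^{16Kr}\le(16Kk^2)^{16K}\le(64\Lambda k^2)^{64\Lambda}.\qedhere
\]
\end{proof}

\subsection{Factorable Integrands}
\label{sec:fact}
For factorable functions, the constants in Theorem \ref{thm:smooth}(b) come from the classical method of majorants. Call $f$ \emph{analytic factorable} if, in each factor of the form $\phi(v)$, the function $\phi$ is analytic near a compact interval $W$ that encloses the range of $v$. By Cauchy's estimates, there are bounds $\phi_n\ge\sup_W|\phi^{(n)}|/n!$ of the form $\phi_n=ab^n$.

Let $\|v\|$ denote a bound on $|v|$ over $\ovX\times\ovO$. To each factor $v$, attach a power series $G_v(y_1,\dots,y_d)$. Put $G_v=0$ for constants and for components of $\x$, and
\begin{equation}
\label{eq:major}
\begin{aligned}
G_{\omega_j}&=y_j, & G_{uv}&=\|u\|G_v+\|v\|G_u+G_uG_v,\\
G_{\sum_ib_iv_i}&=\textstyle\sum_i|b_i|G_{v_i},\qquad & G_{\phi(v)}&=\textstyle\sum_{n\ge1}\phi_nG_v^n .
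\end{aligned}
\end{equation}

\begin{corollary}
\label{cor:fact}
If $f$ is analytic factorable, then $B\equiv G_f(1/\Lambda,\dots,1/\Lambda)$ is finite for all large $\Lambda\ge1$. For any such $\Lambda$, Assumption \ref{as:H} holds with $H=\nabla^2G_f(0)$ and $M\le2B\Lambda^2$, and Theorem \ref{thm:smooth}(b) applies. Thus $F$ has a second-order scheme with at most $(64\Lambda k(X)^2)^{64\Lambda}$ terms.
\end{corollary}
\begin{proof}
We use induction over the factors. Each $G_v$ has nonnegative coefficients, has no constant term, and converges near $0$. By the product and chain rules for Taylor series, the coefficient of $y^\alpha$ in $G_v$ bounds $|\partial^\alpha v|/\alpha!$ on $\ovX\times\ovO$ for every multi-index $\alpha\ne0$. The coefficients of degree $s$ in $G_f$ sum to at most $B\Lambda^s$. This bounds $A_s$, and for $s=2$ it bounds $M/2$.
\end{proof}

Computing $B$ takes one scalar pass through \eqref{eq:major}. In particular, $B$ and $\Lambda$ are bounded in terms of the depth of the factorization, the sums $\sum_i|b_i|$, and the bounds $\|v\|$ and $\phi_n$, with no further dependence on $d$.

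\begin{exm}
Let $\ovX=[-1,1]$, let $b_{ij}\in[0,1]$ be arbitrary, and let
\[
f(x,\bom)=\Big(1+\frac{x^2}{d^2}\sum_{i,j=1}^db_{ij}\omega_i\omega_j\Big)^{-1}.
\]
All pairs of variables may interact, and all variables may be equally important. For $\phi(v)=1/(1+v)$ on $[0,1]$ we can take $\phi_n=1$. Then
\[
G_f(\rho,\dots,\rho)\le\frac{2\rho+\rho^2}{1-2\rho-\rho^2}=2\rho+5\rho^2+\cdots
\]
coefficient by coefficient. Hence $M\le10$, and $\Lambda=4$ gives $B\le9/7$, for every $d$ and all marginal densities. \qed
\end{exm}

\section{Optimality}
\label{sec:lower}
This section shows that the sizes above are close to the smallest possible. It suffices to consider integrands that do not depend on $\x$.

\begin{definition}
A \emph{local method} is a deterministic algorithm that is given the law of $\bom$ and the derivative bounds ($H$ and, where relevant, the $a_S$). It adaptively queries points of $\ovO$, and learns $f$ in an arbitrarily small neighborhood of each. It returns an interval that contains $\E[f(\bom)]$ whenever $f$ satisfies the bounds.
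\end{definition}

A query reveals the value and all derivatives of $f$ at a point. It also determines the value there of any $\alpha$BB relaxation built from $H$. A scenario vector of size $N$ from Section \ref{sec:conv} gives a local method with $N$ queries and width $2\varepsilon$.

The next lemma adapts the smoothed $\ell_1$-distance of \cite{HNUW17}. We average over a cube, which controls the mixed derivatives of all orders at once.

\begin{lemma}
\label{lem:fool}
Let $\bom$ be uniform, let $m\in[d]$, and let $h,\theta>0$. Put $H_{ij}=2\theta/h$ for $i,j\le m$ and $a_S=\theta(2/h)^{|S|-1}$ for $\emptyset\ne S\subset[m]$, with all other bounds zero. A local method that always returns width less than $\frac32\theta mh$ makes more than $\frac12(17h)^{-m}$ queries when $f=0$.
\end{lemma}
\begin{proof}
Let $P\subset[0,1]^m$ consist of the first $m$ coordinates of the points queried when $f=0$. It is nonempty, because all constant functions satisfy the bounds. Suppose that $|P|\le\frac12(17h)^{-m}$. Let $\operatorname{dist}$ denote $\ell_1$-distance, and for $y\in\R^m$ define
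\[
g_0(y)=\max\{0,\operatorname{dist}(y,P)-mh\},\qquad g(y)=h^{-m}\int_{[-h/2,h/2]^m}g_0(y+z)\,dz .
\]
The derivative $\partial_Sg$ is $h^{-|S|}$ times an average of mixed differences of $g_0$ with step $h$ in the directions $S$. It is therefore continuous. Since $g_0$ is $1$-Lipschitz in $\ell_1$, pairing the terms of each difference gives $|\partial_Sg|\le(2/h)^{|S|-1}$. For the same reason, each $\partial_jg$ is $(2/h)$-Lipschitz in $\ell_1$. Thus $\pm\theta g$ satisfy the bounds.

The function $g$ is nonnegative and vanishes within distance $mh/2$ of $P$. It is at least $\frac32mh$ at distance $3mh$ or more from $P$. An $\ell_1$-ball of radius $3mh$ has volume $(6mh)^m/m!\le(6eh)^m\le(17h)^m$, so these balls around $P$ cover at most half of the cube. Hence $\E[g]\ge\frac34mh$. The method returns the same interval for $0$, $\theta g$ and $-\theta g$, so its width is at least $\frac32\theta mh$, a contradiction.
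\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\bom$ be uniform. In each case below, let $N^*$ be the least worst-case number of queries of a local method that returns width at most $k^{-2}$ for all bounds of the stated type.
\begin{enumerate}
\item[(a)] For $M\le1$, there are absolute constants $c,C>0$ such that, for all $d\ge1$ and $k\ge42$,
\[
c\,d\ln(1+k^2/d)\le\ln(2N^*)\le C\,d\ln(1+k^2/d).
\]
\item[(b)] For $M,A_1,\dots,A_r\le1$ with $r\ge3$, there is $c_r>0$ such that $\ln N^*\ge c_rk^{2/(r-1)}$ for all large $k$ and all $d\ge k^{2/(r-1)}$.
\item[(c)] For $M\le1$ and $A_s\le\Lambda^s$ $(s\ge1)$, we have $N^*\ge\frac14k^{\Lambda/100}$ for all large $k$ and all $d\ge\Lambda\ln k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound follows from Lemma \ref{lem:size}, using the first estimate in \eqref{eq:size} if $d\ge k^2$ and the second otherwise. For the lower bound, apply Lemma \ref{lem:fool} with $h=6\sqrt m/(5k)$ and $\theta=h/(2m^2)$. Then $M=1$ and $\frac32\theta mh=\frac{27}{25}k^{-2}$, so
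\[
2N^*>\Big(\frac k{21\sqrt m}\Big)^m\qquad\text{for every } m\in[d].
\]
If $d\le(k/42)^2$, take $m=d$. The claim follows because $\ln(y/21)/\ln(1+y^2)$ is bounded away from zero for $y\ge42$. Otherwise take $m=\lfloor(k/42)^2\rfloor$. Then $\ln(2N^*)\ge m\ln2$, which is at least a constant times $k^2\ge d\ln(1+k^2/d)$.

In (b) and (c) we take $h=1/34$. The bounds of Lemma \ref{lem:fool} then have $M=68\theta m^2$ and $A_s\le\theta(68m)^s/s!$. The lemma gives $N^*>2^{m-1}$ whenever $3\theta m/68>k^{-2}$.

(b) Take $\theta=(68m)^{-r}$, so that $M,A_1,\dots,A_r\le1$. The condition reads $m^{r-1}<3\cdot68^{-r-1}k^2$. It holds when $m$ is the integer part of a sufficiently small multiple of $k^{2/(r-1)}$.

(c) Take $m=\lfloor\Lambda(\ln k)/68\rfloor$ and $\theta=e^{-68m/\Lambda}/(68m^2)$. Then $M\le1$ and $A_s\le\theta\Lambda^se^{68m/\Lambda}\le\Lambda^s$. Moreover, $3\theta m/68\ge3/(68^2mk)>k^{-2}$ for large $k$. Hence $N^*>2^{m-1}\ge\frac14k^{\Lambda(\ln2)/68}\ge\frac14k^{\Lambda/100}$.
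\end{proof}

When all $H_{ij}$ are equal and $k$ is large compared with $d$, the order in (a) corresponds to the result of \cite{HNUW17} and is attained by product rules. Theorem \ref{thm:main} attains it for every $H$ and in all ranges of $k$ and $d$. Part (c) shows that the exponent in Theorem \ref{thm:smooth}(b) must grow linearly with $\Lambda$. That theorem therefore cannot follow from a tractability result with a fixed exponent.

\begin{remark}
For an arbitrary joint scheme, $M$ cannot be replaced by a constant multiple of its prefactor $\tau$. Consider the functions on $[0,1]^d$ with $|f|\le1$ and with Euclidean Lipschitz constants $d^{-1/2}$ for $f$ and $d^{-1}$ for $\nabla f$. By \cite[Theorem 4.1]{HNUW14}, integrating them to a small fixed accuracy takes exponentially many function values, for infinitely many $d$. Yet $f\mp\frac1{2d}\sum_j(\omega_j-\omega_j^L)(\omega_j^U-\omega_j)$ are relaxations on $[\bom^L,\bom^U]$ with $\tau=1/4$, and evaluating them reveals only a value of $f$.
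\end{remark}

\section{Dependent and Unbounded Random Variables}
\label{sec:rv}
We finally examine the two restrictions placed on $\bom$ in Section \ref{sec:problem}, independence and compact support.

\subsection{Dependent Random Variables}
Shao and Scott treat dependence by writing $\bom=\psi(\boldsymbol\gamma)$, where $\psi$ is factorable and $\boldsymbol\gamma$ has independent components \cite[\S6]{SS}. The same substitution works here. All results of Sections \ref{sec:relax} and \ref{sec:conv} apply to $f(\x,\psi(\boldsymbol\gamma))$, with the assumptions and constants taken for this integrand. Some structure of this kind is necessary.

\begin{proposition}
\label{prop:dep}
For every $d$, there are a density on $[0,1]^d$ and a matrix $H$ with $M=128$ for which every local method with width less than $1/4$ needs more than $\frac12e^{d/8}$ queries.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, an $\ell_1$-ball of radius $d/4$ about a vertex contains at most a fraction $e^{-d/8}$ of the vertices of the cube. A greedy choice thus gives $n\ge e^{d/8}$ vertices $v^a$ at pairwise distances greater than $d/4$. Let $\bom$ be uniform on the union of the corner cubes $\{\|\bom-v^a\|_\infty\le1/16\}\cap\ovO$, and put
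\[
g_a(\bom)=\max\{0,\,1-8\|\bom-v^a\|_1/d\}^2 .
\]
The functions $\|\bom-v^a\|_1$ are affine on $\ovO$, and the $g_a$ have disjoint closed supports. Any sum of distinct $g_a$ therefore satisfies Assumption \ref{as:H} with $H_{ij}=128/d^2$. Also $g_a\ge1/4$ on the $a$th corner cube.

If a method makes at most $n/2$ queries when $f=0$, it misses at least $n/2$ supports. The sum $g$ of the corresponding $g_a$ has mean at least $1/8$. The method cannot distinguish $\pm g$ from $0$, so its width is at least $1/4$.
\end{proof}

\subsection{Unbounded Random Variables}
Compact support, which is required in \cite{SS}, can be dropped when the assumptions on $f$ hold globally. Normal random variables, for instance, then need no truncation.

\begin{theorem}
\label{thm:unbounded}
Let the $\omega_j$ be independent and scaled so that $\E[(\omega_j-\E[\omega_j])^4]\le1$. Let Assumptions \ref{as:scheme} and \ref{as:H} hold with $\ovO=\R^d$. Then $F$ has a scheme of the form \eqref{eq:rel} with gap at most $(\tau+3M)w(X)^2$ and at most $2k^4\,32^{k^2}$ terms, where $k=k(X)$.
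\end{theorem}
\begin{proof}
The expectation exists because $f(\x,\cdot)$ grows at most quadratically. After a translation, $\E[\omega_j]=0$. Now let $L$ be least with $n\equiv2^L\ge k^4$. Let $Q_j$ be the quantile function of $\omega_j$, and let $q_j(u)$ be its mean on $(u/n,(u+1)/n)$.

By the fourth moment bound, $|Q_j|\le n^{1/4}$ on $[1/n,1-1/n]$. As in Lemma \ref{lem:quant}, the inner cells contribute at most $(2n^{1/4})^2/(4n)=n^{-1/2}$ to the mean square change. By the Cauchy--Schwarz inequality, the two outer cells contribute at most $(2/n)^{1/2}$. Thus \eqref{eq:cond} bounds the discretization error by $3M_0/(2k^2)$.

Define $\bxi$ by \eqref{eq:shared}, with the colorings of Lemma \ref{lem:color} and $m_l=\lceil2k^22^{-l/2}\rceil$. The derivations of \eqref{eq:level} and \eqref{eq:R} did not use boundedness. The two arguments of $q_j$ in $R_j$ are uniform on disjoint subsets of $Z$, each of relative size $2^{-l}$. Hence $\E[R_j^2]\le2^{l+1}\E[q_j(U_j)^2]\le2^{l+1}$, and
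\[
\tfrac14\E[\Delta_i\Delta_j]\le4^{-l}\E[R_iR_j]\le2^{1-l}.
\]
Since $\sum_{l\ge1}2^{-l/2}<5/2$, sharing digits costs at most
\[
\sum_l2^{1-l}\frac{M_1}{2m_l}\le\frac{M_1}{2k^2}\sum_l2^{-l/2}\le\frac{3M_1}{2k^2},
\]
and $\sum_lm_l\le L+5k^2$. So $\bxi$ has error bound $3M/(2k^2)$ and size at most $2k^432^{k^2}$. Lemma \ref{lem:valid} completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:concl}
We have shown that guaranteed relaxations of an expected-value function, with second-order pointwise convergence, do not require an exhaustive partition of the uncertainty set. For independent random variables and their transformations, entrywise Hessian bounds yield relaxations whose number of terms is bounded in terms of $w(X)$ alone. For analytic factorable integrands, this number is polynomial in $1/w(X)$. In both cases its logarithm is optimal, up to a constant factor, among local methods.

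Several questions remain. The constants were not optimized, the exponent in Theorem \ref{thm:smooth}(b) is large, and we have not tested the relaxations in a B\&B code. Like $\tau$, the constants $M$, $B$ and $\Lambda$ depend on the integrand and can grow with $d$ in a particular model. For finite orders $r\ge3$, our upper and lower bounds on $\ln N$ differ by a factor $\ln k$. Finally, the lower bounds do not apply to algorithms that use the full symbolic form of $f$, and such algorithms may do better.

\begin{thebibliography}{99}
\footnotesize

\bibitem{SS} Y. Shao, J.K. Scott: Convex relaxations for global optimization under uncertainty described by continuous random variables. arXiv:1709.08780 (2017)

\bibitem{BM} A. Bompadre, A. Mitsos: Convergence rate of McCormick relaxations. J. Global Optim. 52, 1--28 (2012)

\bibitem{SRS} Y. Shao, D. Robertson, J.K. Scott: Convex relaxations for nonlinear stochastic optimal control problems. arXiv:1711.08851 (2017)

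\bibitem{BW} J.R. Birge, S.W. Wallace: A separable piecewise linear upper bound for stochastic linear programs. SIAM J. Control Optim. 26, 725--739 (1988)

\bibitem{MS} F. Maggioni, A. Spinelli: A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172

\bibitem{HNUW14} A. Hinrichs, E. Novak, M. Ullrich, H. Wo\'zniakowski: The curse of dimensionality for numerical integration of smooth functions II. J. Complexity 30 (2014); arXiv:1304.3372

\bibitem{HNUW17} A. Hinrichs, E. Novak, M. Ullrich, H. Wo\'zniakowski: Product rules are optimal for numerical integration in classical smoothness spaces. J. Complexity 38 (2017); arXiv:1604.00261

\bibitem{SW} I.H. Sloan, H. Wo\'zniakowski: When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? J. Complexity 14, 1--33 (1998)

\bibitem{KSS} F.Y. Kuo, C. Schwab, I.H. Sloan: Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. SIAM J. Numer. Anal. 50 (2012)

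\bibitem{Dick} J. Dick: Numerical integration of H\"older continuous, absolutely convergent Fourier-, Fourier cosine-, and Walsh series. arXiv:1312.1135 (2013)

\bibitem{Goda} T. Goda: Polynomial tractability for integration in an unweighted function space with absolutely convergent Fourier series. arXiv:2210.06185 (2022)

\bibitem{GS} D. Gamarnik, D. Smedira: Integrating high-dimensional functions deterministically. arXiv:2402.08232 (2024)

\bibitem{Tchen} A.H. Tchen: Inequalities for distributions with given marginals. Ann. Probab. 8, 814--827 (1980)

\bibitem{Newman} C.M. Newman: Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74, 119--128 (1980)

\bibitem{CHLT} E. Chattopadhyay, P. Hatami, S. Lovett, A. Tal: Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. Proc. ITCS (2019)

\bibitem{NN} J. Naor, M. Naor: Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22, 838--856 (1993)

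\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, R. Peralta: Simple constructions of almost $k$-wise independent random variables. Random Structures Algorithms 3, 289--304 (1992)

\bibitem{EGLNV} G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veli\v{c}kovi\'c: Efficient approximation of product distributions. Random Structures Algorithms 13, 1--16 (1998)

\bibitem{AW} M. Ajtai, A. Wigderson: Deterministic simulation of probabilistic constant depth circuits. Proc. FOCS (1985)

\bibitem{GMRTV} P. Gopalan, R. Meka, O. Reingold, L. Trevisan, S. Vadhan: Better pseudorandom generators from milder pseudorandom restrictions. Proc. FOCS (2012)

\bibitem{MZ} R. Meka, D. Zuckerman: Pseudorandom generators for polynomial threshold functions. SIAM J. Comput. 42 (2013)

\bibitem{McC} G.P. McCormick: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. 10, 147--175 (1976)

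\bibitem{aBB} C.S. Adjiman, S. Dallwig, C.A. Floudas, A. Neumaier: A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs. I. Theoretical advances. Comput. Chem. Eng. 22, 1137--1158 (1998)

\end{thebibliography}

\end{document}
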